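# Projects With Symmetric Iteration: Lower Bounds and Limits of Approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the sequential iteration model of product development, a numerical Design Structure Matrix (DSM) gives the probability that one task forces another to be repeated. Banerjee, Carrillo and Paul proved that sequencing the tasks to minimize expected completion time is NP-hard. They also showed that shortest processing time (SPT) order solves a simplified model when the probabilities are symmetric. We ask how much of this second result survives in the full model.

We show that the symmetric problem has no polynomial-time approximation scheme unless P = NP, even with unit task times. The worst-case ratio of SPT for completion time, over symmetric instances with $n$ tasks, is $(\frac12+o(1))\sqrt n$. We also prove an efficiently computable lower bound on the optimum of every symmetric instance. It shows that a different greedy rule incurs at most twice the minimum expected rework.

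A constant ratio for rework remains achievable if opposite probabilities agree within a factor $1+O(1/n)$. The exponent is best possible. For any fixed $\gamma>0$, a constant ratio at tolerance $1+n^{-1+\gamma}$ would give a constant ratio for minimum feedback arc set, which was recently shown to be NP-hard.

## 1. Introduction

When design tasks exchange information, finishing one task may invalidate another. The amount of repeated work depends on the order in which the tasks are first attempted. The numerical DSM of Smith and Eppinger (1997) makes the choice of this order an optimization problem.

Banerjee, Carrillo and Paul (2007) proved that the problem is NP-hard, and they found one tractable case. In their Simple DSM Model, the iteration in each stage is confined to a single pair of tasks. If the probabilities are symmetric, SPT order is optimal for that model. Symmetry is a natural assumption when a manager can rate how strongly two tasks are coupled but cannot give the coupling a direction. Their paper does not settle the symmetric case of the full model, and it closes by asking for good lower and upper bounds on the optimum.

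This paper examines how far the symmetric result can be extended. As in their hardness proof, task times may be zero. We obtain four results.

1. **Exact solvability is lost.** The symmetric problem is NP-hard to approximate within some constant $1+\varepsilon$. This holds with unit task times, and even if each stage is limited to two repetitions (Theorem 1).

2. **A factor of two survives.** For symmetric instances we give a lower bound and a sequence, both computable in $O(n^3)$ arithmetic operations. The expected rework of the sequence is at most twice the bound (Theorem 2). The result extends to reversible matrices.

3. **The guarantee tolerates asymmetry of order $1/n$, and this exponent is sharp.** Rework can be approximated within a constant if opposite probabilities agree within a factor $1+O(1/n)$ (Theorem 3). Given the recent hardness theorem for feedback arc set, this is impossible at $1+n^{-1+\gamma}$, for fixed $\gamma>0$, unless P = NP (Theorem 4).

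4. **SPT fails by a factor of order $\sqrt n$.** On symmetric instances its expected completion time is at most $(1+\sqrt n)/2$ times the optimum. We construct examples that attain this bound asymptotically (Theorem 5).

Section 2 reviews earlier work. Section 3 describes the model and proves the first three results. Section 4 treats computation and the SPT heuristic, and Section 5 states what remains open. The lemmas are proved in the Appendix.

## 2. Overview of the Problem and Existing Literature

Steward (1981) introduced the DSM as a record of dependencies among design tasks. Smith and Eppinger (1997) added task times and repeat probabilities, and evaluated a sequence with a reward Markov chain. Banerjee et al. (2007) proved NP-hardness by a reduction from minimum feedback arc set, which uses one-way dependencies. They also tested heuristics on random matrices with six or nine tasks, where SPT averaged 8% above the optimum. We know of no published approximation guarantee or hardness result for the full model with symmetric probabilities.

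We use two hardness results as black boxes.

**Fact 1** (Berman and Karpinski (1999); see also Alimonti and Kann (2000)). There is a rational $\eta\in(0,1)$ such that it is NP-hard to find, in a simple 3-regular graph on $n$ vertices, a cut with at most $\eta n$ fewer edges than a maximum cut.

**Fact 2** (OpenAI (2026)). For every constant $\alpha\ge1$, it is NP-hard to approximate minimum feedback arc set within a factor $\alpha$ in simple loopless digraphs.

Fact 2 comes from a recent preprint. Guruswami et al. (2008) had proved it under the Unique Games Conjecture. We need it only for the last sentence of Theorem 4(a).

Several of our tools have precedents:

- Borsik and Madarasi (2025) prove hardness results for vertex orderings whose cost depends on the number of earlier neighbors of each vertex. Such a cost arises in Theorem 1. There we also use the equality of vertex and edge bipartization numbers at degree three (Choi et al. (1989)).
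- The threshold comparison in Theorem 2 is in the spirit of the analysis of min sum set cover by Feige et al. (2004).
- The rank-one identity in Lemma 1 is standard. For example, it underlies greedy methods for choosing nodes of a resistor network to ground (Li et al. (2018)).
- Theorem 3 uses an entrywise perturbation bound of the kind given by O'Cinneide (1993).
- The quantity $\Phi$ in Theorem 5 is a weighted form of the expected running time of the spanning tree algorithm of Wilson (1996).

## 3. Analysis of the Symmetric DSM Problem

### 3.1 Problem Description

Let $V$ be a set of $n$ tasks with expected times $t_i\ge0$, and put $T=\sum_i t_i$. Let $P(i,j)$ be the probability that finishing task $i$ calls for task $j$ to be repeated. This is $p_{ji}$ in the notation of Banerjee et al. The matrix $P$ has zero diagonal, row sums at most one, and spectral radius less than one. All data are rational.

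A sequence $\sigma=(v_1,\dots,v_n)$ is carried out in $n$ stages. In stage $k$ the tasks $S_k=\{v_1,\dots,v_k\}$ are *available*, and work begins with $v_k$. After any task $i$ is executed, each available task $j$ is executed next with probability $P(i,j)$. With the remaining probability the stage ends.

For $S\subseteq V$, let $P_S$ be the principal submatrix on $S$. Define
$$G_S=(I-P_S)^{-1}=\sum_{r\ge0}P_S^r,\qquad u_S=G_S\,t,$$
both extended by zeros outside $S$. The expected completion time and the expected rework are
$$C(\sigma)=\sum_{k=1}^n u_{S_k}(v_k),\qquad W(\sigma)=C(\sigma)-T=\sum_{k=1}^n\sum_j P(v_k,j)\,u_{S_k}(j).\tag{1}$$
Write $C^*$ and $W^*$ for their minima. A sequence that is within a factor $\alpha$ of $W^*$ is also within a factor $\alpha$ of $C^*$.

An instance is *symmetric* if $P(i,j)=P(j,i)$ for all $i,j$. It is *reversible* if there are weights $\pi_i>0$ with $\pi_iP(i,j)=\pi_jP(j,i)$ for all $i,j$. Symmetric instances are reversible with $\pi\equiv1$.

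For $v\in S$, define
$$g_S(v)=G_S(v,v),\qquad \tau_S(v)=t_v+\sum_j P(v,j)\,u_{S\setminus\{v\}}(j).$$
We call $\tau_S(v)$ the *cycle time* of $v$. It is the expected time from the start of $v$ until either the stage ends or $v$ is called again.

**Lemma 1.** In any instance, the following hold for $v\in S$.

(i) $u_S(v)=g_S(v)\,\tau_S(v)$.

(ii) $g_S(v)\ge1$ and $\tau_S(v)\ge t_v$. Both quantities are nondecreasing in $S$.

(iii) For all $i,j$ we have $G_S(i,v)\le g_S(v)$ and
$$G_S(i,j)-G_{S\setminus\{v\}}(i,j)=\frac{G_S(i,v)\,G_S(v,j)}{g_S(v)}.$$

### 3.2 Complexity of the Symmetric Problem

Let $C_r$ be the expected completion time when each stage is stopped after at most $r$ repetitions, so that $C_\infty=C$. In a symmetric instance, each pair $\{i,j\}$ contributes to $C_1-T$ the product of $P(i,j)$ and the time of its earlier member. Hence SPT minimizes $C_1$. One more repetition makes the problem hard.

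**Theorem 1.** There are constants $p,\varepsilon>0$ such that, for each $r\in\{2,3,\dots,\infty\}$, it is NP-hard to find a sequence within a factor $1+\varepsilon$ of the minimum of $C_r$. This holds even if all task times are 1 and $P$ is $p$ times the adjacency matrix of a simple 3-regular graph.

**Proof.** Take $\eta$ from Fact 1, and put $p=\eta/108$ and $\varepsilon=\eta p^2/4$. Fix a simple 3-regular graph on $n$ vertices and a sequence $\sigma$. Let $N_\ell$ count the walks of length $\ell$ that visit no vertex sequenced later than their starting vertex. Then
$$C_r(\sigma)=\sum_{\ell=0}^r p^\ell N_\ell,\qquad N_0=n,\qquad N_1=\tfrac32 n,\qquad N_\ell\le 3^\ell n.$$
In particular, $C_r(\sigma)\le 2n$.

Let $d_a$ be the number of neighbors of $a$ that precede $a$. Let $x(\sigma)$ be the number of vertices with $d_a\in\{0,3\}$.

We compute $N_2$. Each edge contributes one walk of the form $v,a,v$. An unordered pair of distinct neighbors of $a$ contributes one walk with middle vertex $a$, unless both neighbors precede $a$. For $0\le d\le3$ we have $\binom d2=d-1+\mathbf 1[d\in\{0,3\}]$. Since $\sum_a d_a=3n/2$,
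$$N_2=\tfrac32n+\sum_a\Big(3-\binom{d_a}2\Big)=4n-x(\sigma).$$
Therefore
$$C_r(\sigma)=n+\tfrac32pn+p^2\big(4n-x(\sigma)\big)+e(\sigma),\qquad 0\le e(\sigma)\le54p^3n.\tag{2}$$

Next we relate $x$ to cuts. The sets $\{a:d_a=0\}$ and $\{a:d_a=3\}$ are independent. Use them as the two sides of a partial cut. Add the other vertices one at a time, each to a side containing at most one of its previously placed neighbors. The resulting cut leaves at most $n-x(\sigma)$ edges uncut.

Conversely, suppose that a maximum cut leaves $\beta$ edges uncut. Remove one endpoint of each such edge, so that the two sides become independent sets $X$ and $Y$. Sequence $X$ first, the removed vertices next, and $Y$ last. This sequence $\sigma_0$ has $x(\sigma_0)\ge n-\beta$.

If $\sigma$ is within a factor $1+\varepsilon$ of optimal, then $C_r(\sigma)\le C_r(\sigma_0)+2\varepsilon n$. By (2),
$$x(\sigma_0)-x(\sigma)\le \frac{2\varepsilon n}{p^2}+54pn=\eta n.$$
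The cut built from $\sigma$ therefore leaves at most $\beta+\eta n$ edges uncut. Finding such a cut is NP-hard by Fact 1. Q.E.D.

Banerjee et al. suggested obtaining lower bounds by limiting the iterations in each stage and solving the limited problem exactly. By Theorem 1, that problem is NP-hard from two repetitions onward, even for symmetric matrices. The next section gives a bound that is easy to compute.

### 3.3 A Lower Bound Within a Factor of Two

For a reversible instance, define the index $J_S(v)=\pi_v\tau_S(v)$. In the symmetric case this is just the cycle time. The *Longest Cycle Last* (LCL) rule fills the sequence from the end.

1. Start with $S=V$.
2. Put a task $v\in S$ that maximizes $J_S(v)$ in the last unfilled position.
3. Remove $v$ from $S$, and return to step 2 unless $S$ is empty.

**Theorem 2.** Let $\sigma_L$ be an LCL sequence for a symmetric, or more generally reversible, instance. Then
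$$W^*\ge\tfrac12W(\sigma_L),\qquad\text{or equivalently}\qquad C^*\ge\tfrac12\big(C(\sigma_L)+T\big).$$

**Proof.** Put
$$R_S(v)=\frac{g_S(v)}{\pi_v},\qquad E(S)=\sum_{i,j}\pi_i t_i\,G_S(i,j)\,t_j .$$
Reversibility gives $\pi_iG_S(i,v)=\pi_vG_S(v,i)$. Lemma 1(iii) therefore yields $E(S)-E(S\setminus\{v\})=\pi_v u_S(v)^2/g_S(v)$. Together with Lemma 1(i), this gives
$$u_S(v)=R_S(v)J_S(v),\qquad E(S)-E(S\setminus\{v\})=R_S(v)J_S(v)^2.\tag{3}$$
Thus the cost of a sequence is a sum of terms $RJ$, while the corresponding sum of terms $RJ^2$ does not depend on the sequence. We apply this invariance to every prefix of $\sigma_L$.

Write $\sigma_L=(v_1,\dots,v_n)$, with prefixes $S_k$, and let $\theta_k=J_{S_k}(v_k)$. By Lemma 1(ii) and the choice of $v_k$,
$$\theta_{k-1}\le J_{S_k}(v_{k-1})\le\theta_k .$$
So for each $\theta>0$ the set $A_\theta=\{v_k:\theta_k\le\theta\}$ is a prefix of $\sigma_L$, possibly empty. The last task of a prefix has the largest index in that prefix. Hence
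$$\pi_vt_v\le J_{A_\theta}(v)\le\theta\qquad\text{for all }v\in A_\theta.\tag{4}$$
By (3), $E(A_\theta)=\sum_{k:\theta_k\le\theta}R_{S_k}(v_k)\,\theta_k^2$. Integrating term by term gives
$$\int_0^\infty E(A_\theta)\,\frac{d\theta}{\theta^2}=\sum_kR_{S_k}(v_k)\,\theta_k=C(\sigma_L).\tag{5}$$
Terms with $\theta_k=0$ vanish on both sides.

Now let $\sigma$ be any sequence, and let $O_v$ be its prefix ending at $v$. Write $R_v=R_{O_v}(v)$ and $J_v=J_{O_v}(v)$, so that $C(\sigma)=\sum_vR_vJ_v$. Evaluate $E(A_\theta)$ again, this time adding the tasks of $A_\theta$ in the order given by $\sigma$:
$$E(A_\theta)=\sum_{v\in A_\theta}R_{A_\theta\cap O_v}(v)\,J_{A_\theta\cap O_v}(v)^2\ \le\sum_{v:\ \pi_vt_v\le\theta}R_v\min\{\theta,J_v\}^2 .$$
The inequality follows from Lemma 1(ii) and (4). Since $\pi_vt_v\le J_v$, substitution in (5) gives
$$C(\sigma_L)\le\sum_vR_v\int_{\pi_vt_v}^\infty\frac{\min\{\theta,J_v\}^2}{\theta^2}\,d\theta=\sum_vR_v\,(2J_v-\pi_vt_v)\le2C(\sigma)-T.$$
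The last step uses $\pi_vR_v=g_{O_v}(v)\ge1$. Q.E.D.

**Example.** The factor 2 for rework cannot be improved for this rule. Take a hub task with time $2/m$ and $m\ge3$ leaf tasks with time 1. Link the hub to each leaf with probability $1/m$ in both directions. When the hub and $k$ leaves are available, the expected remaining time from the hub is
$$U_k=\frac{m(k+2)}{m^2-k}.$$
With all tasks available, the hub has cycle time $1+2/m$. Each leaf has cycle time $1+U_{m-1}/m<1+2/m$. So LCL puts the hub last, and its rework $U_m-2/m$ tends to 1 as $m\to\infty$. Putting the hub first gives rework $\frac1m\sum_{k=1}^mU_k$, which tends to $1/2$.

### 3.4 A Nearly Symmetric Model of Iteration

Call an instance *$\kappa$-symmetric* if $P(i,j)\le\kappa P(j,i)$ for all $i,j$, where $\kappa\ge1$. The next two theorems show how much asymmetry a constant guarantee can tolerate.

**Theorem 3.** For a $\kappa$-symmetric instance, a sequence with $W(\sigma)\le2\kappa^{2n+1}W^*$ can be found in polynomial time. This ratio is bounded when $\kappa=1+O(1/n)$.

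**Proof.** Put
$$e_i=1-\sum_jP(i,j),\qquad \bar P(i,j)=\min\{P(i,j),P(j,i)\},\qquad d_i=e_i+\sum_j\bar P(i,j).$$
Then $1/\kappa\le d_i\le1$. Let $D=\operatorname{diag}(d_i)$, and consider the instance $\hat P=D^{-1}\bar P$, $\hat t=D^{-1}t$. Its positive entries and its rows with sum below one are in the same places as those of $P$, so its spectral radius is less than one. It is reversible with $\pi=d$. It satisfies $\hat u_S=((D-\bar P)_S)^{-1}t$ and $\hat P/\kappa\le P\le\kappa\hat P$.

We use the all minors matrix tree theorem (Chaiken (1982)). It expresses the determinant of $(I-P)_S$ as a homogeneous polynomial of degree $|S|$, with nonnegative coefficients, in the numbers $e_i$ and $P(i,j)$. It expresses each entry of the adjugate as such a polynomial of degree $|S|-1$. The same polynomials, evaluated at $e_i$ and $\bar P(i,j)$, give the determinant and adjugate of $(D-\bar P)_S$.

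Since $\bar P\le P\le\kappa\bar P$, it follows that
$$\kappa^{-n}\hat u_S\le u_S\le\kappa^{n-1}\hat u_S .$$
By (1), $\kappa^{-n-1}\hat W(\sigma)\le W(\sigma)\le\kappa^n\hat W(\sigma)$ for every $\sigma$. Now apply Theorem 2 to $(\hat P,\hat t)$. Q.E.D.

**Theorem 4.** Fix $\gamma\in(0,1)$ and $\alpha\ge1$. Consider the instances that are $(1+n^{-1+\gamma})$-symmetric, where $n$ is the number of tasks.

(a) A polynomial-time $\alpha$-approximation for $W$ on these instances gives a polynomial-time $8\alpha$-approximation for minimum feedback arc set. By Fact 2, none exists unless P = NP.

(b) A polynomial-time $\alpha$-approximation for $C$ on these instances gives, for each fixed $\varepsilon>0$, a polynomial-time $(\alpha+\varepsilon)$-approximation for $C$ on all DSM instances.

**Proof.** Both parts use one construction, in which a long chain of slightly biased links imitates a one-way dependency.

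*Construction.* We start with $q\ge2$ *principal* tasks, an integer $M\ge2$, and a rational $\delta$ with $0<\delta\le1/(10qM)$. Put
$$\kappa=1+\frac1M,\qquad \rho=5qM\delta,\qquad \ell=M\lceil2\log_2(1/\delta)\rceil .$$
Since $\kappa^M\ge2$, we have $\kappa^{-\ell}\le\delta^2$. We also take a $q\times q$ matrix $Q$ with zero diagonal and entries in $[0,\delta]$, and a number $c\ge\delta^2$. They must satisfy $2c+2\sum_jQ(i,j)\le1$ for every $i$.

Each principal task $j$ receives a *funnel* of zero-time tasks $(j,s,b)$, with level $s\in\{0,\dots,\ell\}$ and $b\in\{1,2\}$. The links are as follows.

- From $(j,s,b)$ to $(j,s+1,b)$ the probability is $\kappa/4$. In the reverse direction it is $1/4$.
- Between principal task $i$ and $(j,0,b)$ it is $Q(i,j)$ in both directions.
- Between $j$ and $(j,\ell,b)$ it is $c$ in both directions.
- Between $(j,s,1)$ and $(j,s,2)$ it is the common value that makes their row sums equal to one.

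The last value is nonnegative because $\kappa\le2$, $c\le1/2$ and $q\delta\le1/2$. The new instance is $\kappa$-symmetric and has $n=q(2\ell+3)$ tasks.

Suppose that all tasks are available. Work that is in the funnel of $j$ leaves it either from level $\ell$, arriving at $j$, or from level 0. We call the second outcome a *slip*.

**Lemma 2.** From any funnel task, the probability of a slip is at most $\rho$. From level $\ell$, it is at most $q\delta^3/c$.

*Part (a).* As in the reduction of Banerjee et al., we use small probabilities to suppress repeated iteration. Take a simple loopless digraph on $q$ vertices with adjacency matrix $A$. In an ordering of its vertices, call an arc $(i,j)$ *backward* if $j$ precedes $i$. The minimum number $f^*$ of backward arcs is the size of a minimum feedback arc set. We may assume that $f^*\ge1$.

Give each principal task time 1, and set
$$\delta=\frac1{10q^3M},\qquad Q=\delta A,\qquad c=\delta^2 .$$
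Then $\rho=1/(2q^2)$, and each principal task has row sum at most $2q\delta\le1/2$. Every funnel task can reach a principal task, so the spectral radius is less than one.

First sequence all funnel tasks, at no cost, and then the principal tasks in an optimal vertex order. Suppose that $f_i$ backward arcs leave $i$. In the stage of $i$, a principal task is repeated only if one of three events occurs at the first funnel entered:

- the funnel belongs to an earlier out-neighbor of $i$;
- the funnel belongs to $i$;
- the funnel belongs to a later out-neighbor of $i$, and a slip occurs.

Their total probability is at most $2\delta f_i+2\delta^2+2q\delta\rho$. Each principal execution ends the stage with probability at least $1/2$. So, given one repetition of a principal task, the expected number of such repetitions is at most 2. Hence
$$W^*\le4\delta\,(f^*+q\delta+q^2\rho)\le8\delta f^*.\tag{6}$$

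Conversely, take any sequence $\sigma'$ of the new instance, and let $f$ be the number of backward arcs in its order on the principal tasks. We claim that $W(\sigma')\ge\delta f$.

If some funnel has a task sequenced after its principal task, consider the last task of that funnel. In its stage the whole funnel and the principal task are available. That stage alone has expected rework at least $1-\rho\ge1/2\ge\delta q^2\ge\delta f$.

Otherwise every funnel precedes its principal task. For each backward arc $(i,j)$, the stage of $i$ moves directly into the funnel of $j$ and passes through it to $j$ with probability at least $2\delta(1-\rho)\ge\delta$. For fixed $i$ these events are disjoint, and each costs at least one unit of rework. This proves the claim. By (6), an $\alpha$-approximate sequence has $f\le8\alpha f^*$.

*Part (b).* Let $(P,t)$ be any instance with $q$ tasks. Write $\|\cdot\|$ for the maximum absolute row sum, and put $\Gamma=\|(I-P)^{-1}\|\ge1$. Give principal task $i$ time $\delta t_i$, and set
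$$\delta=\frac1{40q^3M\Gamma^2},\qquad Q=\frac\delta2P,\qquad c=\frac{1-\delta}2 .$$
Then $\rho=1/(8q^2\Gamma^2)$. Each link of $P$ becomes a path, and rows with sum below one keep that property. So the new instance has spectral radius less than one. Write $C'$ for its expected completion time.

The probability that principal task $i$ is followed by the funnel of $j$ is the $(i,j)$ entry of $K^1=(1-\delta)I+\delta P$. Let $K(i,j)$ be the probability that the next principal task after $i$ is $j$, with all tasks available. Let $K^0(i,j)$ be the probability that this happens without a slip.

The matrices $K-K^0$ and $K^1-K^0$ are nonnegative. In each, the sum of row $i$ is the probability of a slip in the funnel entered directly after $i$. By Lemma 2 this is at most $\delta\rho+4q\delta^3\le2\delta\rho$. Thus, for $K'\in\{K,K^0\}$ and any set $S$ of principal tasks,
$$I-K'_S=\delta\,(I-P_S+\Delta)\qquad\text{with }\|\Delta\|\le4\rho .$$
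We have $\|G_S\|\le\Gamma$ and $4\rho\Gamma\le1/2$. The Neumann series therefore gives
$$\big\|(I-K'_S)^{-1}\delta t-u_S\big\|\le8\rho\,\Gamma^2\,t_{\max}=\frac{t_{\max}}{q^2}\le \frac{C^*}{q^2}.\tag{7}$$
Here $G_S$, $u_S$ and $C^*$ refer to the original instance, and $t_{\max}=\max_i t_i$.

Sequence all funnel tasks first and then the principal tasks in an optimal order. By (7) with $K'=K$, the cost is at most $(1+1/q)\,C^*$.

Conversely, let $\sigma'$ be any sequence of the new instance. Group each principal task with its funnel, and order the groups by the positions of their last members. This defines a sequence $\sigma$ of the original tasks.

Let $S$ be the prefix of $\sigma$ ending at $v$, and consider the stage of the last member of the group of $v$. All groups in $S$ are completely available, and the stage reaches $v$ with probability at least $1-\rho$. From $v$ onward, count only the work done before the first slip. Its expectation is at least $((I-K^0_S)^{-1}\delta t)(v)$. Summing over $v$ and using (7),
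$$C'(\sigma')\ge(1-\rho)\big(C(\sigma)-C^*/q\big)\ge(1-1/q)^2\,C(\sigma).$$
An $\alpha$-approximation for $C'$ thus gives the ratio $\alpha(1+1/q)(1-1/q)^{-2}$ for $C$. This is at most $\alpha+\varepsilon$ once $q$ exceeds a constant. Smaller instances can be solved by enumeration.

*Choice of $M$.* Let $N$ be the input length. In both parts $\log(1/\delta)\le N^{O(1)}+\log M$. Hence $n\le N^BM\log_2 M$ for an absolute constant $B$. Take $M=N^k$ for a fixed integer $k>(B+1)/\gamma$. For large $N$ we then have $n\le N^{B+1+k}$, and so $n^{1-\gamma}\le M$. Thus $\kappa\le1+n^{-1+\gamma}$, and both reductions take polynomial time. Q.E.D.

## 4. Computational Issues

### 4.1 Computing the Lower Bound

The LCL rule needs one matrix inversion, to obtain $G_V$. Given $G_S$, all the indices $J_S(v)=\pi_vu_S(v)/g_S(v)$ follow from one matrix–vector product. Lemma 1(iii) then gives $G_{S\setminus\{v\}}$ in $O(n^2)$ operations. The sequence and the bound of Theorem 2 therefore take $O(n^3)$ arithmetic operations.

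The stored matrices are inverses of principal submatrices of $I-P$, so all numbers have polynomial length. For a reversible instance, the weights $\pi$ can be read off along a spanning forest of the links.

### 4.2 The Worst Case of the SPT Heuristic

SPT ranks tasks by their own times, whereas LCL also counts the work that a task sets off. The next theorem measures the cost of ignoring that work.

**Theorem 5.** In every symmetric instance with $n$ tasks, every SPT sequence $\sigma$ satisfies
$$C(\sigma)\le\frac{1+\sqrt n}2\,C^*.$$
There are symmetric instances with $n$ tasks whose unique SPT sequence has $C(\sigma)\ge(\frac12-o(1))\sqrt n\;C^*>0$.

**Proof.** *Upper bound.* For any sequence, put $g_k=g_{S_k}(v_k)$ and $h_k(j)=G_{S_k}(j,v_k)/g_k$. By Lemma 1(iii), $0\le h_k(j)\le1$. Symmetry and the same lemma give
$$C(\sigma)=\sum_kg_k\sum_{j\in S_k}t_jh_k(j),\qquad \Phi:=\sum_jt_jG_V(j,j)=\sum_kg_k\sum_{j\in S_k}t_jh_k(j)^2 .$$
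Applying these formulas to an optimal sequence shows that $\Phi\le C^*$.

Let $\lambda=(1+\sqrt n)/2$, so that $4\lambda(\lambda-1)=n-1$. In an SPT sequence, $t_j\le t_{v_k}$ for all $j\in S_k$. Also $h_k(v_k)=1$, and $h-\lambda h^2\le1/(4\lambda)$ for every real $h$. Hence
$$\sum_{j\in S_k}t_j\big(h_k(j)-\lambda h_k(j)^2\big)\le t_{v_k}\Big(1-\lambda+\frac{n-1}{4\lambda}\Big)=0 .$$
It follows that $C(\sigma)\le\lambda\Phi\le\lambda C^*$.

*Lower bound.* We build the example from a resistor network in which every node has a path to ground. Let $L_{xx}$ be the total conductance at node $x$, including its conductance to ground. For $x\ne y$, let $-L_{xy}$ be the conductance between $x$ and $y$.

Replace each node $x$ by twin tasks $x'$ and $x''$. For small $\delta>0$, define a symmetric instance by
$$P(x',y')=P(x'',y'')=-\delta L_{xy}\quad(x\ne y),\qquad P(x',x'')=P(x'',x')=1-\delta L_{xx},$$
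with all other entries zero.

**Lemma 3.** Fix the network, the task times and a set $S$ of tasks. Ground every node whose twins are not both in $S$, and inject current $t_{x'}+t_{x''}$ at every other node $x$. As $\delta\to0$, both $2\delta u_S(x')$ and $2\delta u_S(x'')$ converge to the resulting voltage at $x$, for every node $x$.

Let $a$ be a large even integer, and let $m=\lceil a^{3/2}\rceil$. The network has three kinds of nodes.

- *Spine nodes* $s_1,\dots,s_m$ form a path of unit resistances. A resistance $a$ joins $s_1$ to ground. Both twins of a spine node have time 0.
- *Teeth* $y_1,\dots,y_m$ are attached to the spine, with resistance $a(a-1)$ between $y_i$ and $s_i$. One twin of a tooth has time 1 and the other has time 0.
- There are $a^2/2$ *core nodes*, each joined to $s_m$ by a unit resistance. Both twins of a core node have time 1.

The instance has $n=a^2+4m=(1+o(1))a^2$ tasks.

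Take an SPT sequence that ends with the unit-time twins of $y_m,y_{m-1},\dots,y_1$, in this order. In the stage of the unit-time twin of $y_i$, the grounded nodes are exactly $y_1,\dots,y_{i-1}$. The effective resistance from $s_i$ to ground is then $a$. This follows by induction on $i$ from
$$1+\Big(\frac1a+\frac1{a(a-1)}\Big)^{-1}=a .$$
All $a^2$ units of current from the core pass through $s_i$. So the voltage at $s_i$, and hence at $y_i$, is at least $a^3$. For this sequence,
$$\lim_{\delta\to0}2\delta\,C\ \ge\ ma^3 .$$

For comparison, keep twins adjacent, and sequence the teeth and the core first, followed by $s_m,\dots,s_1$. Only the later twin of each node contributes to the limit. Each tooth contributes $a(a-1)$, and the core contributes $a^2$ in total. The total current never exceeds $a^2+m$. For $i\ge2$, the node $s_i$ has a unit resistance to the grounded node $s_{i-1}$, so it contributes at most $a^2+m$. The node $s_1$ contributes $a(a^2+m)$. For this sequence,
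$$\lim_{\delta\to0}2\delta\,C\ \le\ ma^2+(m+a)(a^2+m)=(2+o(1))\,ma^2 .$$

For sufficiently small $\delta$, the ratio of the two costs is at least $(\frac12-o(1))\,a=(\frac12-o(1))\sqrt n$. Other values of $n$ are obtained by adding isolated zero-time tasks. Finally, costs are continuous in the task times, so a sufficiently small perturbation makes the chosen SPT sequence unique and preserves the bound. Q.E.D.

## 5. Conclusions

Symmetric probabilities make the Simple DSM Model solvable by sorting. In the full model they give a constant approximation ratio but, unless P = NP, no approximation scheme. SPT can lose a factor of about $\sqrt n/2$, while ranking by cycle time loses at most a factor of two and supplies a lower bound with each sequence. For symmetric and reversible matrices, this answers the request of Banerjee et al. (2007) for good bounds. For rework, Theorems 3 and 4 show that $n^{-1}$ is the critical power of $n$ for the tolerable asymmetry.

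Several questions remain. We have not determined the best ratio for symmetric instances: it lies between $1+\varepsilon$ and 2, and our $\varepsilon$ is very small. Our example shows that the factor 2 is tight for LCL on rework, but the rule may do better on total completion time. For total completion time, Theorem 4(b) shows only that nearly symmetric instances are as hard to approximate as general ones. Finally, the examples in Theorem 5 have row sums close to one, and it would be useful to know the exact ratio of SPT on symmetric instances whose row sums are bounded away from one.

## Appendix: Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** Give each walk the product of its transition probabilities as its weight. Then $G_S(i,j)$ is the total weight of the walks from $i$ to $j$ inside $S$. It is nonnegative and nondecreasing in $S$, and the walk of length zero gives $g_S(v)\ge1$. This proves (ii).

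Split each walk starting at $v$ at its last visit to $v$. The first parts have total weight $g_S(v)$. The second parts, each multiplied by the time of its final task, have total weight $\tau_S(v)$. This proves (i).

Let $h(i)\le1$ be the probability of reaching $v$ from $i$ without leaving $S$. Split each walk through $v$ at its first visit to $v$. This gives
$$G_S(i,j)-G_{S\setminus\{v\}}(i,j)=h(i)\,G_S(v,j).$$
Taking $j=v$ shows that $h(i)=G_S(i,v)/g_S(v)$, and (iii) follows. Q.E.D.

**Proof of Lemma 2.** Fix the funnel of $j$, and put $a=\sum_iQ(i,j)\le q\delta$. The slip probability $\phi_s$ depends only on the level $s$. Work leaves the funnel with probability one, so $\phi$ is the unique solution of
$$a(1-\phi_0)+\tfrac\kappa4(\phi_1-\phi_0)=0,$$
$$\tfrac14(\phi_{s-1}-\phi_s)+\tfrac\kappa4(\phi_{s+1}-\phi_s)=0\qquad(0<s<\ell),$$
$$\tfrac14(\phi_{\ell-1}-\phi_\ell)-c\,\phi_\ell=0 .$$
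Substitution verifies that
$$\phi_s=\frac{a\,r_s}{1+a\,r_0},\qquad\text{where }\ r_s=\frac{\kappa^{-\ell}}c+4\sum_{k=s+1}^{\ell}\kappa^{-k}.$$
Since $\kappa^{-\ell}\le\delta^2\le c$ and $\sum_{k\ge1}\kappa^{-k}=M$, we have $\phi_s\le q\delta(1+4M)\le\rho$. Also $\phi_\ell\le a\kappa^{-\ell}/c\le q\delta^3/c$. Q.E.D.

**Proof of Lemma 3.** The vector $w$ that equals $\delta^{-1}L^{-1}\mathbf 1$ on both copies of the network solves $(I-P)w=\mathbf 1$. Since $0\le u_S\le t_{\max}w$, the vector $z=2\delta u_S$ stays bounded as $\delta\to0$.

For $x'\in S$, the equation defining $u_S$ reads
$$z(x')-z(x'')+\delta L_{xx}\,z(x'')+\delta\sum_{y\ne x}L_{xy}\,z(y')=2\delta\,t_{x'}.\tag{8}$$
The same equation with the copies exchanged holds for $x''\in S$. Outside $S$, the vector $z$ is zero. Hence $z(x')-z(x'')=O(\delta)$ for every node $x$.

Any limit point of $z$ therefore takes a common value $\zeta(x)$ on the twins of $x$, and $\zeta(x)=0$ unless both twins lie in $S$. If both lie in $S$, add their two equations (8), divide by $2\delta$, and pass to the limit. This gives
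$$\sum_yL_{xy}\,\zeta(y)=t_{x'}+t_{x''}.$$
These are Kirchhoff's equations for the stated currents and grounded nodes. They have a unique solution, so $z$ converges to it. Q.E.D.
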